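\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{User Profiling without Margins\\ via Iterated Spectral Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collaborative filtering rests on the premise that taste has few dimensions. We ask how many binary ratings an efficient algorithm needs when nothing else is assumed. Each of $N$ users and $N$ items has an arbitrary hidden vector in $\R^r$. A user likes an item with a probability that is an unknown, user-specific, nondecreasing function of the inner product. There is no margin, smoothness, incoherence or separation condition. In this generality, earlier guarantees required either a number of ratings per user exponential in $r$, or time exponential in $N$. We obtain two results.
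\begin{enumerate}[i)]
\item From $(r/\eps)^{O(1)}$ ratings per user, one can compute $r$-dimensional profiles that predict the probabilities with mean squared error $\eps$. The running time is $\exp((r/\eps)^{O(1)})\,N\log^2N$. In particular this applies to every matrix of sign-rank $r$, and to rankings learned from pairwise comparisons.
\item A lower bound for low-degree polynomials indicates that the number of ratings cannot be made linear in $r$, and that it becomes exponential in $r$ if monotonicity is dropped.
\end{enumerate}
\end{abstract}

\section{Introduction}
A recommendation service sees a tiny part of each user's opinions and must predict the rest. A standard approach gives every user and every item a short vector, or \emph{profile}, and predicts from the profiles. The basic quantitative question is how many ratings each user must supply before good profiles can be computed quickly.

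Tomozei and Massouli\'e~\cite{TM} studied this question for binary ratings, where a disliked item cannot be told from an unrated one. They assumed a fixed number of well-separated classes of users and items, and showed that the singular vectors of the rating matrix recover the classes from order $\log N$ ratings per user. They suggested that a constant number should be enough. We keep their model of observation.

\begin{assumption}\label{ass:obs}
User $i$ likes item $j$ with probability $P_{ij}$ and rates it with probability $\omega/N$. We observe the matrix $S$ whose entries are independent Bernoulli variables of parameters $\omega P_{ij}/N$.
\end{assumption}

In place of classes, we assume only that each user orders the items according to a linear score in $r$ dimensions.

\begin{assumption}\label{ass:ord}
There are vectors $u_i,v_j\in\R^r$ and nondecreasing functions $f_i:\R\to[0,1]$ such that $P_{ij}=f_i(u_i\cdot v_j)$.
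\end{assumption}

The vectors and functions are arbitrary and unknown. The simplest case, in which a user likes an item exactly when $u_i\cdot v_j>0$, already shows the difficulty. Exhaustive search learns such a matrix from about $r$ ratings per user, up to logarithms~\cite{SAJ}. But the matrix $P$ may have full rank, and most ratings may be decided by inner products far smaller than the lengths of the vectors. To our knowledge, the only general guarantee for algorithms polynomial in $N$ comes from approximating $P$ by a model with exponentially many classes. It asks for a number of ratings per user that is exponential in $r$.

We show that a polynomial number suffices. The method applies spectral profiling repeatedly. Each user and each item holds a probability distribution over its possible profiles, which we call its \emph{belief}. The beliefs select a subgraph of the rating graph, and the singular vectors of that subgraph refine the beliefs.

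Repeated refinement has an obvious obstacle. Once $b$ bits of every profile are known, the items fall into $2^b$ groups, and a user has only $\omega2^{-b}$ ratings in a typical group. Evidence must therefore be pooled across groups. Our main lemma makes this possible: each user can derive features from \emph{her own belief alone} that are informative against every item belief at once.

Section~\ref{sec:main} states the theorem and two applications. Section~\ref{sec:alg} gives the algorithm and its analysis. Section~\ref{sec:lower} gives the lower bound, and Section~\ref{sec:concl} concludes.

\section{Related Work}
When the real numbers $u_i\cdot v_j$ are observed, the problem is matrix completion, which is well understood. Keshavan et al.~\cite{KMO} approximate a bounded matrix from $O(r)$ entries per row. Kelner et al.~\cite{KLLST} recover most rows and columns under no assumption but the rank. The optimal order of sampling for exact recovery of incoherent matrices was recently obtained in~\cite{Hariri,Yan}. These methods use the magnitudes of the entries, which binary ratings do not reveal.

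For binary data, Srebro et al.~\cite{SAJ} proved generalisation bounds that depend on the rank alone, and Lee and Wang~\cite{LW} treat unknown monotone links. These are statistical guarantees for the global minimiser of a nonconvex loss.

The tractable estimators need further assumptions. Maximum-margin factorisation~\cite{SRJ} pays the inverse square of the margin, and the margin can be polynomially small in $N$ already at rank $3$~\cite{HHL}. One-bit matrix completion~\cite{DPVW,CZ} assumes a known link and bounded scores, and its bounds deteriorate as the link approaches a step. Ganti et al.~\cite{GBW} allow an unknown link but take it Lipschitz. Convex methods for ordinal embedding~\cite{JJN} likewise assume bounded configurations. All these algorithms run in time polynomial in $r$, which ours does not. Our theorem, on the other hand, needs none of their assumptions.

Singular value thresholding~\cite{Chatterjee,Xu} applies to any matrix close to one of rank $K$, with order $K$ ratings per user. Under Assumption~\ref{ass:ord} one may take $K=(r/\eps)^{O(r)}$, as the proof of Lemma~\ref{lem:dict} shows. This is the exponential guarantee mentioned above. For general models with $K$ classes, a power of $K$ is believed to be necessary for efficient algorithms, because of the Kesten--Stigum barrier~\cite{DKMZ,HS}. We show that when the classes have a monotone structure in dimension $r$, their number is irrelevant.

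Our proof borrows several ideas. Rescaling vectors until they are nearly isotropic is the basis of Forster's bound on sign-rank~\cite{Forster} and of algorithms that learn halfspaces from \emph{observed} points~\cite{BFKV,DKT}. The truncated weights we use resemble those of robust scatter estimation~\cite{Maronna}. Correcting a model whenever it fails a test is the method of~\cite{TTV,HKRR}. An entropy potential bounds the number of rounds as in~\cite{BRS}, and searching a net of a leading singular subspace appears in~\cite{Kolla}. What we add is the use of a separate rescaling for each belief, and the proof that two such rescalings, chosen independently of each other, always expose a signal.

\section{Recovery of Ordinal Taste}\label{sec:main}
Table~\ref{tab:not} lists the general notation.

\begin{table}[ht]
\centering
\begin{tabular}{c|p{.62\textwidth}}
$i,\ j$ & A user, an item \\
$\avg$ & The average over all users, items or pairs, as the indices require \\
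$\|\cdot\|,\ \|\cdot\|_F$ & Euclidean or operator norm, Frobenius norm \\
$[t]_b$ & The point of $[-b,b]$ nearest to $t$ \\
$c,\ C$ & Positive absolute constants, which may change between formulas
\end{tabular}
\caption{General notation}\label{tab:not}
\end{table}

\subsection{Statistical Model}
We say that $P\in[0,1]^{N\times N}$ has \emph{ordinal rank} at most $r$ if it satisfies Assumption~\ref{ass:ord}. Equivalently, there are $u_i,v_j\in\R^r$ such that
\begin{equation}\label{eq:ord}
P_{ij}>P_{ij'}\quad\Longrightarrow\quad u_i\cdot v_j>u_i\cdot v_{j'} .
\end{equation}
Matrices of rank $r$ have this property, so the class model of~\cite{TM} is included. So are logistic, probit and threshold models. If $P_{ij}$ is a nonincreasing function of the distance between two points of $\R^r$, then $P$ has ordinal rank at most $r+1$.

\subsection{Scaling Assumptions}
As in~\cite{TM}, the main regime has $r$ fixed and $N$ large, but our statement holds for all values of the parameters. Time is counted in arithmetic operations, square roots included.

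We take equally many users and items. Otherwise one can add zero rows or columns. This raises the ordinal rank by at most one and rescales the error by the ratio of the two sizes.

\subsection{Hidden Structure Recovery}
\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomised algorithm with the following property. Let $r\ge1$, $0<\eps\le1/2$ and $(r/\eps)^C\le\omega\le N$, and let Assumptions~\ref{ass:obs} and~\ref{ass:ord} hold. Given $S,\omega,r,\eps$, the algorithm outputs profiles $\hat u_i,\hat v_j\in\R^r$ and nondecreasing functions $\hat f_i$ such that, with probability at least $1-C/N$,
\[
\avg\big(\hat f_i(\hat u_i\cdot\hat v_j)-P_{ij}\big)^2\le\eps .
\]
After reading the nonzero entries of $S$, it uses $\exp((r/\eps)^C)\,N\log^2N$ operations.
\end{theorem}

The required number of ratings per user does not depend on $N$. For fixed $\eps$, the running time is nearly linear in $N$ when $r$ is fixed, and polynomial when $r\le(\log N)^c$.

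\begin{remark}
We have not optimised the exponent. For fixed $\eps$ and large $N$, the proof uses $O(r^{11}\log^6(2r))$ ratings per user. Order $r$ is necessary for any algorithm, since the model lets each user hold independent opinions on $r$ equal groups of items.
\end{remark}

\begin{remark}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm with this output runs in a number of bit operations polynomial in $N$ and $1/\eps$, even for $r=2$. Indeed, it is NP-hard to decide whether an $n\times n$ binary matrix is the incidence matrix of half-planes and points~\cite{TGS}. Repeat each row and column polynomially many times, and take $\eps=1/(100n^2)$. The profiles of one random copy of each would then give a realisation with good probability, whenever one exists.
\end{remark}

\subsection{Application: Signs and Rankings}
\begin{corollary}
Let $u_i,v_j\in\R^r$ be arbitrary. With bounds on $\omega$, time and probability of the same form as in Theorem~\ref{thm:main}, the following tasks can be performed.
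\begin{enumerate}[(a)]
\item If user $i$ likes item $j$ exactly when $u_i\cdot v_j>0$, predict all but a fraction $\eps$ of the $N^2$ opinions.
\item Suppose that no user gives equal scores to two items. Independently for each $(i,j)$, with probability $\omega/N$, user $i$ reports whether $j$ has a higher score than a uniformly random item. Compute profiles in $\R^r$ that order all but a fraction $\eps$ of the triples $(i,j,j')$ correctly.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply the theorem with error $\eps/4$ and round the predictions.

For (b), let $S_{ij}=1$ when $j$ is reported to win. Then $P_{ij}$ is the fraction of items that $i$ ranks below $j$, which satisfies~\eqref{eq:ord}. Apply the theorem with error $\alpha^3$, where $\alpha=\eps/7$. At most a fraction $\alpha$ of the predictions are off by more than $\alpha$. At most a fraction $4\alpha+1/N$ of the triples have $|P_{ij}-P_{ij'}|\le2\alpha$. Hence the predictions, and therefore the estimated scores, order all but a fraction $6\alpha+1/N\le\eps$ of the triples correctly.
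\end{proof}

Part (b), used in dimension $r+1$, also predicts the answers to questions of the form ``is point $i$ closer to $j$ or to $j'$?'' for an arbitrary configuration without ties in $\R^r$.

\section{Iterated Spectral Profiling}\label{sec:alg}
We now describe the algorithm and prove Theorem~\ref{thm:main}. The argument rests on three lemmas, whose proofs are in the appendix. We aim for error $11\eps$, which is enough after rescaling $\eps$. Since $N\ge\omega$, we may assume that $N$ exceeds any fixed power of $r/\eps$.

\subsection{Reduction to Finitely Many Classes}
Let $1/\delta$ be an integer. A \emph{dictionary} has a finite set $\Z$ of item classes, each with a rational vector $v_z\in\R^r$. Its set $\X$ of user classes consists of all functions $x:\Z\to\{0,\delta,2\delta,\dots,1\}$ for which some $u\in\R^r$ satisfies
\begin{equation}\label{eq:class}
x(z)>x(z')\quad\Longrightarrow\quad u\cdot v_z>u\cdot v_{z'} .
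\end{equation}
The dictionary stores one rational such vector $u_x$ for each $x$. We write $B(x,z)=x(z)$.

\begin{lemma}\label{lem:dict}
Let $\delta\le1/(2r)$. In time $\exp((r/\delta)^{C})$ one can compute a list of dictionaries, each with
\[
\log(|\X|\,|\Z|)\le H:=C(r/\delta)\log(r/\delta),
\]
such that the following holds. For every $N$ and every $P$ of ordinal rank at most $r$, some dictionary in the list has classes $x_i\in\X$ and $z_j\in\Z$ with $\avg|P_{ij}-B(x_i,z_j)|\le2\delta$.
\end{lemma}

The algorithm tries every dictionary. In the analysis we fix the one given by the lemma, and call $x_i,z_j$ the \emph{true classes}.

\subsection{Beliefs and Features}
A belief is a probability distribution with full support, $\mu$ on $\X$ for a user and $\nu$ on $\Z$ for an item. Put $m_\nu(x)=\sum_z\nu(z)B(x,z)$.

Suppose that $B$ has large variance under $\mu\otimes\nu$, so that the two beliefs do not yet predict the rating. If $m_\nu$ varies under $\mu$, the rating says something directly about the user. The next lemma deals with the remaining case. It is the only step of the analysis that uses the geometry of the dictionary.

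\begin{lemma}\label{lem:feat}
Let $\gamma=c\,\eps^7/(r^2\log(r/\eps))$, with $c$ small enough. There are a set $\Theta$ of size $O(4^r/\eps^2)$ and functions
\[
\psi_{\theta,\mu}:\X\to[-1,1],\qquad \varphi_{\theta,\nu}:\Z\to[-1,1]\qquad(\theta\in\Theta)
\]
such that, for all beliefs with $\Var_{\mu\otimes\nu}(B)\ge\eps$ and $\Var_\mu(m_\nu)\le\eps^3/256$,
\[
\frac1{|\Theta|}\sum_{\theta\in\Theta}\big|\Cov_{\mu\otimes\nu}(B,\ \psi_{\theta,\mu}\,\varphi_{\theta,\nu})\big|\ \ge\ \frac{20\gamma}{\eps}.
\]
They can be computed in time polynomial in $|\Theta|$, the bit size of the dictionary, and the inverse of the smallest mass of the belief.
\end{lemma}

Two points matter here. The bound does not involve the number of classes. Also, $\psi_{\theta,\mu}$ does not depend on $\nu$, nor $\varphi_{\theta,\nu}$ on $\mu$.

\subsection{The Algorithm}
With $C_1$ a large absolute constant, set
\begin{gather*}
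\delta=1/\lceil14/\gamma\rceil,\qquad \lambda=\gamma/128,\qquad L=\lceil64/\gamma^2\rceil,\qquad\omega_0=C_1/\gamma^2,\\
T=\lceil1024H/\gamma^2\rceil+1,\qquad s=\lceil16\log(2T)/\gamma\rceil .
\end{gather*}
We first split the data into batches $A^{(1)},\dots,A^{(T+1)}$. Each nonzero entry of $S$ independently goes to at most one batch, and each batch receives it with probability $\omega_0/\omega$.

A \emph{state} is a collection of beliefs $(\mu_i),(\nu_j)$. We write $\Var_{ij}$ and $\Cov_{ij}$ for variance and covariance under $\mu_i\otimes\nu_j$. For a family of functions $W_{ij}$ on $\X\times\Z$, put
\[
\bar W_{ij}=\E_{\mu_i\otimes\nu_j}W_{ij},\qquad W^*_{ij}=W_{ij}(x_i,z_j).
\]
The algorithm can compute $\bar W_{ij}$ but not $W_{ij}^*$.

Each state defines families $G_{ij}$ called \emph{probes}. The first probe is $G_{ij}(x,z)=m_{\nu_j}(x)$. The others are indexed by $\theta\in\Theta$ and a sign $\sigma$:
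\begin{equation}\label{eq:probe}
G_{ij}=\sigma\,M_{ij}\,\psi_{\theta,\mu_i}\varphi_{\theta,\nu_j},\qquad
M_{ij}=\mathbf 1\{\sigma\Cov_{ij}(B,\psi_{\theta,\mu_i}\varphi_{\theta,\nu_j})>0\}.
\end{equation}
We call $M$ the \emph{mask} of the probe. The \emph{checks} of the state are the family $W_{ij}=(B-\bar B_{ij})^2$ and, for each probe, the family $W_{ij}=B\,(G_{ij}-\bar G_{ij})$. All checks take values in $[-2,2]$.

Given functions $g_i:\X\to[-\frac14,\frac14]$, to \emph{update the users} is to replace
\begin{equation}\label{eq:update}
\mu_i(x)\quad\text{by}\quad\mu_i(x)\,\big(1+g_i(x)-\E_{\mu_i}g_i\big).
\end{equation}
Items are updated in the same way. The \emph{children} of a state, for a batch $A$, are the states obtained by a single one of the following updates.

\begin{enumerate}[(a)]
\item \emph{Guess.} Draw $s$ users and $s$ items uniformly and independently. Take any check $W$ and either sign. For a drawn item $j$ and any $z\in\Z$, update the users with $g_i(x)=\pm\lambda W_{ij}(x,z)$. Alternatively, for a drawn user $i$, update the items with $g_j(z)=\pm\lambda\sum_x\mu_i(x)W_{ij}(x,z)$.

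\item \emph{Vote.} Update the users with $g_i(x)=\lambda\min\{2,\ \omega_0^{-1}\sum_jA_{ij}m_{\nu_j}(x)\}$.

\item \emph{Spectral step.} Take any probe~\eqref{eq:probe}. In the matrix $(M_{ij}A_{ij})$, set to zero every row and column with more than $4\omega_0$ ones. Divide by $\omega_0$, and call the result $\tilde A$. Approximate its leading $L$-dimensional left singular subspace by simultaneous iteration, in $s$ independent runs. In each subspace obtained, take a $\frac12$-net of the sphere $\avg\xi_i^2=1$. For any $\xi$ in the net, update the users with $g_i(x)=[\lambda\xi_i]_{1/4}\,\psi_{\theta,\mu_i}(x)$. Alternatively, update the items in the same way, using right singular subspaces and $\varphi_{\theta,\nu_j}$.
\end{enumerate}

For each dictionary, the algorithm grows $\lceil\log_2N\rceil$ trees of depth $T$, with independent random draws. The root has uniform beliefs, and the children at depth $t$ are formed with batch $A^{(t)}$.

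At every node it samples classes $\hat x_i\sim\mu_i$ and $\hat z_j\sim\nu_j$ independently, which gives a candidate $\hat P_{ij}=B(\hat x_i,\hat z_j)$. It returns the candidate that minimises
\begin{equation}\label{eq:score}
\avg\hat P_{ij}^2-\frac2{\omega_0N}\sum_{i,j}A^{(T+1)}_{ij}\hat P_{ij},
\end{equation}
with profiles $\hat u_i=u_{\hat x_i}$ and $\hat v_j=v_{\hat z_j}$. By~\eqref{eq:class}, $\hat P_{ij}=\hat f_i(\hat u_i\cdot\hat v_j)$ for a nondecreasing step function $\hat f_i$.

\begin{remark}
The updates are local, and the mask on an edge depends only on the beliefs at its two ends. The other operations are broadcasts, global sums and the extraction of singular subspaces of a sparse graph. The last is the task decentralised in~\cite{KM,TM}. We do not analyse a distributed implementation here.
\end{remark}

\subsection{Analysis}
Call a state \emph{finished} if
\[
\avg\Var_{ij}(B)\le3\eps\qquad\text{and}\qquad\avg(B^*_{ij}-\bar B_{ij})^2\le4\eps .
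\]
We measure progress by the potential
\[
\Phi=\avg\log\frac1{\mu_i(x_i)}+\avg\log\frac1{\nu_j(z_j)} .
\]
It is nonnegative, and at most $H$ at the root.

\begin{lemma}\label{lem:prog}
Fix a state that is not finished. Let $Q\in[0,2]^{N\times N}$ satisfy $\avg|Q_{ij}-B^*_{ij}|\le\gamma/2$, and let $A$ have independent Bernoulli entries of parameters $\omega_0Q_{ij}/N$. Then $A$ has the following property with probability at least $1-N^{-2}$. With probability at least $1-1/(2T)$ over the algorithm's own draws, some child has potential at most $\Phi-\gamma^2/1024$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The batches.} Put $p=\omega_0/N$. We may assume $(T+1)p\le\delta$. By a Chernoff bound, the batches hold at most $2(T+1)pN^2\le2\delta N^2$ entries in total, except with probability $e^{-N}$. The algorithm stops if this fails.

Given the batches before $t$, the entries of $A^{(t)}$ are independent with parameters $pQ_{ij}$. Here $Q_{ij}=0$ if $(i,j)$ has already appeared, and otherwise
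\[
Q_{ij}=\frac{P_{ij}}{1-(t-1)pP_{ij}} .
\]
If the earlier batches hold at most $2\delta N^2$ entries, then $Q_{ij}\le2$ and $\avg|Q_{ij}-P_{ij}|\le4\delta$. Hence $\avg|Q_{ij}-B^*_{ij}|\le6\delta\le\gamma/2$, and Lemma~\ref{lem:prog} applies.

\emph{A finished node exists.} In each tree for the right dictionary, follow a path from the root. While the state is not finished, move to the first child that lowers $\Phi$ by $\gamma^2/1024$. The state at depth $t-1$ depends only on earlier batches and draws. Since $0\le\Phi\le H$, the path makes fewer than $T$ moves. It therefore reaches a finished node unless it gets stuck.

The property of the batch in Lemma~\ref{lem:prog} fails somewhere on these paths with probability at most $T\lceil\log_2N\rceil N^{-2}\le1/N$. Given all batches, the trees are independent, and each path gets stuck through the algorithm's own draws with probability at most $1/2$. So some path reaches a finished node, except with probability $O(1/N)$.

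\emph{Selection.} At a finished node, the expectation of $\avg(\hat P_{ij}-B^*_{ij})^2$ is at most $7\eps$. Each of the $2N$ sampled classes affects this average by at most $1/N$. By the bounded differences inequality it is at most $8\eps$, except with probability $e^{-\eps^2N}$. This candidate then has $\avg(\hat P_{ij}-P_{ij})^2\le8\eps+4\delta$.

Condition on all candidates and on the first $T$ batches. For each candidate, the mean of~\eqref{eq:score} is within $8\delta$ of $\avg(\hat P_{ij}-P_{ij})^2-\avg P_{ij}^2$. By Bernstein's inequality, \eqref{eq:score} is within $\eps$ of its mean except with probability $2e^{-c\eps^2\omega_0N}$. There are $\exp((r/\eps)^{O(1)})\log N$ candidates, so a union bound applies. The returned candidate has error at most $10\eps+20\delta\le11\eps$.

\emph{Running time.} The number of dictionaries, their size, and the number of children of a node are all $\exp((r/\eps)^{O(1)})$, and $T=(r/\eps)^{O(1)}$. Every mass in every belief is at least $2^{-T}e^{-H}$. So features, and the value of a probe or check at a given pair $(i,j)$, cost $\exp((r/\eps)^{O(1)})$ operations. Masks are needed only at the nonzero entries of a batch. Simultaneous iteration takes $O(\log N)$ sparse matrix products. The term $\avg\hat P_{ij}^2$ is computed from the sizes of the classes. Each node thus costs $\exp((r/\eps)^{O(1)})N\log N$ operations.
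\end{proof}

Since $7\delta\le\gamma/2$, the same proof works if $P$ is only within mean absolute distance $\delta$ of a matrix of ordinal rank $r$.

\section{Limits of Efficient Profiling}\label{sec:lower}
We now give evidence that three natural improvements of Theorem~\ref{thm:main} are impossible. The evidence is a bound on low-degree polynomials in the sense of~\cite{HS}. It is not a lower bound for all algorithms.

Fix $k\ge1$ and put $K=4^k$. Draw $a_i,b_j\in\{0,1\}^{2k}$ and $s_i,t_j\in\{0,1\}$ uniformly and independently, and let
\[
Y_{ij}=(-1)^{a_i\cdot b_j+s_i+t_j},\qquad P_{ij}=(1+Y_{ij})/2 .
\]
Let $\E_1$ denote expectation over $S$ in this model, and $\E_0$ expectation in the model $P\equiv1/2$. An estimator with mean squared error $1/20$ in both models would tell them apart.

\begin{prop}\label{prop:low}
If $\omega\le K/2$, every polynomial $F$ in the entries of $S$ of degree at most $\sqrt N/(2K)$ satisfies $(\E_1F)^2\le2e^{K^2}\,\E_0F^2$.
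\end{prop}

The constant does not depend on $N$. So no such polynomial separates the two means by a growing number of standard deviations. The proof is in Appendix~\ref{app:low}. The example can be read in three ways.

\emph{The exponent exceeds one.} Up to permutations and sign changes, the $4\times4$ Hadamard matrix has the signs of $J-4I$, where $J$ is the all-ones matrix. The matrix $J-4I$ has rank $3$. Taking tensor powers, $P$ has ordinal rank at most $r=3^k$. The barrier is then at $\omega=r^{\log_34}/2$, and $\log_34>1.26$.

\emph{Monotonicity is needed.} The entry $P_{ij}$ is determined by the parity of an entry of an integer matrix of rank at most $r=2k+2$. For arbitrary links, the barrier is thus at $\omega=2^{r-3}$.

\emph{The tolerated model error must shrink with $r$.} For any fixed $\alpha>0$, with high probability, all but a fraction $\alpha$ of the numbers $a_i\cdot b_j$ lie in a window of length $O(\sqrt k)$. Interpolate the parity on this window by a polynomial, as in~\cite{AW}. Then $P$ agrees, outside that fraction, with a binary matrix of ordinal rank $r=\exp(O(\sqrt k\log k))$. The barrier $K/2$ is superpolynomial in this $r$.

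\section{Conclusions}\label{sec:concl}
We have shown that low dimension alone makes binary taste learnable from few ratings. For every fixed dimension, an algorithm running in nearly linear time needs a number of ratings per user that is polynomial in the dimension. The possible gap between efficient algorithms and exhaustive search is therefore polynomial, and Proposition~\ref{prop:low} suggests that some gap remains.

The algorithm is not practical, because of the size of its search tree. We do not know whether prediction, without $r$-dimensional profiles, is possible from as few ratings in time polynomial in both $N$ and $r$. We also leave open the true exponent of $r$, which our results suggest lies between $\log_34$ and $11$.

\begin{thebibliography}{99}\small
\bibitem{AW} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. \emph{STOC}, 2017.
\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
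\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{OM} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White and G. Ziegler. \emph{Oriented Matroids}, 2nd ed. Cambridge University Press, 1999.
\bibitem{BFKV} A. Blum, A. Frieze, R. Kannan and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica} 22, 1998.
\bibitem{CZ} T. Cai and W.-X. Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{Chatterjee} S. Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.} 43, 2015.
\bibitem{DPVW} M. Davenport, Y. Plan, E. van den Berg and M. Wootters. 1-bit matrix completion. \emph{Inf. Inference} 3, 2014.
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84, 2011.
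\bibitem{DKT} I. Diakonikolas, D. Kane and C. Tzamos. Forster decomposition and learning halfspaces with noise. \emph{NeurIPS}, 2021.
\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. Syst. Sci.} 65, 2002.
\bibitem{GBW} R. Ganti, L. Balzano and R. Willett. Matrix completion under monotonic single index models. \emph{NIPS}, 2015.
\bibitem{Hariri} E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
\bibitem{HHL} H. Hatami, K. Hosseini and S. Lovett. Sign rank vs discrepancy. \emph{CCC}, 2020.
\bibitem{HW} D. Haussler and E. Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.} 2, 1987.
\bibitem{HKRR} U. H\'ebert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{HS} S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
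\bibitem{JJN} L. Jain, K. Jamieson and R. Nowak. Finite sample prediction and recovery bounds for ordinal embedding. \emph{NIPS}, 2016.
\bibitem{KLLST} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Matrix completion in almost-verification time. arXiv:2308.03661, 2023.
\bibitem{KM} D. Kempe and F. McSherry. A decentralized algorithm for spectral analysis. \emph{J. Comput. Syst. Sci.} 74, 2008.
\bibitem{KMO} R. Keshavan, A. Montanari and S. Oh. Matrix completion from a few entries. \emph{IEEE Trans. Inf. Theory} 56, 2010.
\bibitem{Kolla} A. Kolla. Spectral algorithms for unique games. \emph{Comput. Complexity} 20, 2011.
\bibitem{LLV} C. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. \emph{Random Struct. Algorithms} 51, 2017.
\bibitem{LW} C. Lee and M. Wang. Beyond the signs: nonparametric tensor completion via sign series. \emph{NeurIPS}, 2021.
\bibitem{Maronna} R. Maronna. Robust M-estimators of multivariate location and scatter. \emph{Ann. Statist.} 4, 1976.
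\bibitem{MM} C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. \emph{NIPS}, 2015.
\bibitem{SAJ} N. Srebro, N. Alon and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. \emph{NIPS}, 2004.
\bibitem{SRJ} N. Srebro, J. Rennie and T. Jaakkola. Maximum-margin matrix factorization. \emph{NIPS}, 2004.
\bibitem{TGS} P. Tanenbaum, M. Goodrich and E. Scheinerman. Characterization and recognition of point-halfspace and related orders. \emph{Graph Drawing}, 1994.
\bibitem{TM} D.-C. Tomozei and L. Massouli\'e. Distributed user profiling via spectral methods. arXiv:1109.3318, 2011.
\bibitem{TTV} L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem{Xu} J. Xu. Rates of convergence of spectral methods for graphon estimation. \emph{ICML}, 2018.
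\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:dict}}
\emph{A few hyperplanes.} Put $P^\delta_{ij}=\delta\lfloor P_{ij}/\delta\rfloor$. By~\eqref{eq:ord}, for each user $i$ and each $l\in\{1,\dots,1/\delta\}$ there is a threshold $t_{il}$ such that $u_i\cdot v_j>t_{il}$ if $P^\delta_{ij}\ge l\delta$, and $u_i\cdot v_j<t_{il}$ otherwise. Say that $(i,l)$ \emph{separates} $v,v'\in\R^r$ if exactly one of $u_i\cdot v$ and $u_i\cdot v'$ exceeds $t_{il}$.

As $v,v'$ vary, the sets of separating pairs form a family of VC dimension $O(r)$. The $\eps$-net theorem~\cite{HW} gives $m=O((r/\delta)\log(r/\delta))$ pairs with the following property: two points separated by none of them are separated by at most a fraction $\delta$ of all pairs. Allowing repetitions, $m$ depends only on $r$ and $\delta$. Let $\zeta_1,\dots,\zeta_m$ be the corresponding affine functions $v\mapsto u_i\cdot v-t_{il}$, scaled up so that $|\zeta_k(v_j)|\ge1$ for all $k,j$.

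\emph{Item classes.} Consider the $2m+r$ equations $\zeta_k(v)=1$, $\zeta_k(v)=-1$ and $v(1)=0,\dots,v(r)=0$. Regard the $m(r+1)$ coefficients $\zeta$ as variables. Let $\Z$ consist of the sets $z$ of $r$ equations whose determinant $\Delta_z(\zeta)$ is not the zero polynomial. Let $v_z(\zeta)$ be the solution of $z$ when $\Delta_z(\zeta)\ne0$. Then $|\Z|\le(2m+r)^r$.

For each item $j$, the polyhedron $\{v:\ \sign(\zeta_k(v_j))\,\zeta_k(v)\ge1\text{ for all }k\}$ contains $v_j$. A minimal face of it is an affine subspace defined by some of our equations. Adding coordinate equations selects a single point $v_{z_j}(\zeta)$ of that face. This point lies strictly on the same side as $v_j$ of all $m$ hyperplanes.

Let $\mathcal P$ consist of the polynomials $\Delta_z$ and the nonzero $r\times r$ determinants formed from the unit vectors and the polynomial vectors $\Delta_z\Delta_{z'}(v_z-v_{z'})$. Their degree is at most $2r^2$. Choose $\zeta'$ at which no member of $\mathcal P$ vanishes, so close to $\zeta$ that each $v_{z_j}(\zeta')$ is still on the same side as $v_j$ of the original $m$ hyperplanes. Define
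\[
x_i(z)=\delta\,\big|\{l:\ u_i\cdot v_z(\zeta')>t_{il}\}\big| .
\]
This function satisfies~\eqref{eq:class} for the vectors $v_z(\zeta')$. By the choice of the $m$ pairs, $\avg|x_i(z_j)-P^\delta_{ij}|\le\delta$, and so $\avg|x_i(z_j)-P_{ij}|\le2\delta$.

\emph{Enumeration.} For a spanning family of vectors in $\R^r$, the signs of the $r\times r$ determinants determine the sign vectors that linear functionals take on the family~\cite[Ch.~3]{OM}. Hence any $\zeta''$ that gives $\mathcal P$ the same signs as $\zeta'$ yields the same set $\X$.

We use the following fact~\cite[Ch.~13]{BPR}. Given $q$ integer polynomials of degree at most $D$ in $n$ variables, with $b$-bit coefficients, one can compute in time $b^{O(1)}(qD)^{O(n)}$ a set of rational points that realises every realisable pattern of strict signs. Applied to $\mathcal P$, this takes time $\exp((r/\delta)^{O(1)})$. Our list has one dictionary for each resulting point $\zeta''$.

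Finally, linear functionals induce at most $(2|\Z|^2+1)^r$ weak orders on $\Z$. They can be listed, with rational witnesses, by linear programming. Each order supports at most $(|\Z|+1)^{1/\delta}$ monotone functions. So $\log|\X|=O((r+1/\delta)\log(|\Z|+1))$, which gives the stated $H$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:feat}}
Put $d=r+1$ and $\kappa=256d/\eps$. A \emph{level} is a multiple $a\in[0,1]$ of $1/\lceil512/\eps^2\rceil$.

\emph{Step 1: a normalised score.} Fix a level $a$ and a class $x$. Let
\[
Z_+=\{z:x(z)\ge a+\eps/16\},\qquad Z_-=\{z:x(z)\le a-\eps/16\}.
\]
If either set is empty, put $\alpha(x)=0\in\R^d$. Otherwise put
\[
t_+=\min_{z\in Z_+}u_x\cdot v_z,\qquad t_-=\max_{z\in Z_-}u_x\cdot v_z,\qquad t=\min_{z:\,x(z)\ge a}u_x\cdot v_z .
\]
By~\eqref{eq:class}, $t_-<t\le t_+$. Set $\alpha(x)=(u_x,-t)/\max(t_+-t,\,t-t_-)$. Let $\beta(z)=(v_z,1)$ and $h(x,z)=\alpha(x)\cdot\beta(z)$. In both cases, \eqref{eq:class} gives three properties:
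\begin{enumerate}[(i)]
\item $(B-a)\,h\ge0$ everywhere;
\item $|h|\ge1$ implies $|B-a|\ge\eps/16$;
\item for each $x$, $|h(x,\cdot)|\ge1$ on all of $Z_+$ or on all of $Z_-$.
\end{enumerate}

\emph{Step 2: rescaling a belief.} Let $\tau=1/(d+\max\|\alpha\|^2+\max\|\beta\|^2)$, where the maxima run over all levels and classes. For weights $w:\X\to(0,1]$, put
\[
\Sigma=\tau I+\E_\mu\,w^2\alpha\alpha^\top,\qquad\ell(x)=w(x)^2\,\alpha(x)^\top\Sigma^{-1}\alpha(x).
\]
We claim that we can compute weights with
\begin{equation}\label{eq:weights}
\ell(x)\le\kappa\ \text{ for all }x,\qquad\mu(w<1)\le\eps/32 .
\end{equation}
Start from $w\equiv1$. If some $\ell(x)>\kappa$, halve $w(x)^2$. If some $x$ has $w(x)<1$ and $\ell(x)<\kappa/8$, double $w(x)^2$. Consider the quantity $\log\det\Sigma+\frac\kappa4\E_\mu\log(1/w^2)$. The two moves change it by
\[
\log\Big(1-\frac{\mu(x)\ell(x)}2\Big)+\frac\kappa4\mu(x)\log2
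\qquad\text{and}\qquad
\log\big(1+\mu(x)\ell(x)\big)-\frac\kappa4\mu(x)\log2
\]
respectively. Both changes are at most $-\kappa\mu(x)/24$. The quantity starts below $d\log(\tau+\max\|\alpha\|^2)$ and is never less than $d\log\tau$, so the process ends within the stated time. At the end, $\ell\le\kappa$ everywhere and $\ell\ge\kappa/8$ wherever $w<1$. Since $\E_\mu\ell\le d$, we obtain~\eqref{eq:weights}.

Write $\Sigma=RR^\top$ and put $\psi(x)=\kappa^{-1/2}w(x)R^{-1}\alpha(x)$, so that $\|\psi(x)\|\le1$. The same construction applied to $\nu$ and $\beta$ gives $w'$, $\Sigma'=R'R'^\top$ and $\varphi(z)$. Note that $\psi$ depends only on $(a,\mu)$, and $\varphi$ only on $\nu$.

\emph{Step 3: the rescaled score is often large.} Let $\mu,\nu$ satisfy the hypotheses. In Steps 3 and 4, probabilities and expectations refer to $\mu\otimes\nu$. Put $b=\E B$, and take a level with $|a-b|\le\eps^2/512$. Let $e(x)=\E_\nu|B(x,\cdot)-b|$, so that $\E e\ge\Var(B)\ge\eps$.

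Suppose that $|m_\nu(x)-b|\le\eps/8$. Then the positive and negative parts of $B(x,\cdot)-b$ both have mean at least $e(x)/2-\eps/16$. Each part is at most $1$, so it is at least $\eps/8$ with probability at least $e(x)/2-3\eps/16$. Thus both $\nu(Z_+)$ and $\nu(Z_-)$ are at least $e(x)/2-3\eps/16$.

By Chebyshev's inequality, the other classes $x$ have total mass at most $\eps/4$. Using (iii),
\[
\PP(|h|\ge1)\ge\frac\eps2-\frac{3\eps}{16}-\frac\eps8=\frac{3\eps}{16}.
\]
Let $U(x,z)=w(x)w'(z)h(x,z)$. By~\eqref{eq:weights}, $\PP(|U|\ge1)\ge\eps/8$. Hence the numbers
\[
q_1=\E\,|U|\mathbf 1_{\{|U|\ge1\}},\qquad q_2=\E\,U^2\mathbf 1_{\{|U|\ge1\}}
\]
are both at least $\eps/8$.

\emph{Step 4: the covariance.} Where $|U|\ge1$ we have $|h|\ge1$, so (i) and (ii) give $(B-b)U\ge\eps|U|/32$. Elsewhere (i) gives $(B-b)U\ge-\eps^2/512$. Therefore
\[
\E\,(B-b)U\ \ge\ \frac{\eps q_1}{32}-\frac{\eps^2}{512}\ \ge\ \frac{\eps q_1}{64}.
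\]
Now $U=\psi^\top F\varphi$ with $F=\kappa R^\top R'$. In particular $|U|\le\|F\|_F$, so $q_2\le\|F\|_F\,q_1$. By the independence of $x$ and $z$, and the choice of $\tau$,
\[
\|F\|_F^2=\kappa^2\operatorname{tr}(\Sigma\Sigma')\le\kappa^2(\E U^2+1)\le\kappa^2(q_2+2)\le17\kappa^2q_2/\eps .
\]
Let $\Xi=\E\,(B-b)\psi\varphi^\top$. The trace inner product of $F$ and $\Xi$ is $\E(B-b)U$, so
\[
\|\Xi\|_F\ \ge\ \frac{\eps q_1}{64\|F\|_F}\ \ge\ \frac{\eps q_2}{64\|F\|_F^2}\ \ge\ \rho:=\frac{\eps^2}{1088\,\kappa^2}.
\]

\emph{Step 5: scalar features.} Let $\Theta$ be the set of triples $\theta=(a,\eta,\eta')$, with $a$ a level and $\eta,\eta'\in\{-1,1\}^d$. Put $\Lambda^2=4\log(36/\rho)$ and
\[
\psi_{\theta,\mu}=[\eta\cdot\psi]_\Lambda/\Lambda,\qquad\varphi_{\theta,\nu}=[\eta'\cdot\varphi]_\Lambda/\Lambda .
\]
Keep the level of Step 3, and take $\eta,\eta'$ uniformly at random. The variable $\eta^\top\Xi\eta'$ has second moment $\|\Xi\|_F^2$ and fourth moment at most $9\|\Xi\|_F^4$. By H\"older's inequality, its mean absolute value is at least $\rho/3$.

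For fixed $x$, Hoeffding's inequality and the Cauchy--Schwarz inequality show that clipping changes $\eta\cdot\psi(x)$ by at most $\sqrt2e^{-\Lambda^2/4}$ in mean. The same holds for $\eta'\cdot\varphi(z)$. So clipping changes their product by at most $2\sqrt2e^{-\Lambda^2/4}\le\rho/12$ in mean.

At this level, the average of $|\Cov(B,\psi_{\theta,\mu}\varphi_{\theta,\nu})|$ is therefore at least $\rho/(4\Lambda^2)$. There are $O(\eps^{-2})$ levels, so the average over $\Theta$ is at least a constant times $\eps^6/(r^2\log(r/\eps))$. \hfill$\Box$

\section{Proof of Lemma~\ref{lem:prog}}
We use two published results.
\begin{itemize}
\item \cite[Theorem 1.1]{LLV}. Let a graph on $n$ vertices have independent edges of probabilities at most $D/n$, where $D\ge1$. The following holds with probability at least $1-n^{-3}$. If deleting the edges at some set of at most $10n/D$ vertices leaves all degrees at most $D$, then the resulting adjacency matrix is within $C\sqrt D$, in operator norm, of the expected adjacency matrix of the original graph.
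\item \cite[Theorem 1]{MM}. For any $N\times N$ matrix $\tilde A$, $O(\log N)$ steps of randomised simultaneous iteration give an orthogonal projection $\Pi$ of rank at most $L$ such that $\|(I-\Pi)\tilde A\|\le2\sigma_{L+1}(\tilde A)$ with probability at least $0.99$. Here $\sigma_{L+1}$ is the $(L+1)$-st singular value.
\end{itemize}

\emph{The gain from an update.} Put $\Delta_i=g_i(x_i)-\E_{\mu_i}g_i$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the update~\eqref{eq:update} lowers $\Phi$ by at least $\avg(\Delta_i-\Delta_i^2)$.

Suppose that $g_i=\lambda F_i$ with $|F_i|\le2$, and that the \emph{advantage} $\avg(F_i(x_i)-\E_{\mu_i}F_i)$ is at least $\gamma/4$. Then the gain is at least $\lambda\gamma/4-16\lambda^2=\gamma^2/1024$. The same holds for items.

\emph{Case 1: some check has $|\avg(W^*_{ij}-\bar W_{ij})|\ge\gamma$.} Write $W_{ij}(\mu_i,z)=\sum_x\mu_i(x)W_{ij}(x,z)$. One of
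\[
\avg\big(W_{ij}(x_i,z_j)-W_{ij}(\mu_i,z_j)\big),\qquad\avg\big(W_{ij}(\mu_i,z_j)-\bar W_{ij}\big)
\]
has absolute value at least $\gamma/2$.

The first is the mean over $j$ of the advantage of the functions $F_i=W_{ij}(\cdot,z_j)$. Advantages are at most $4$. So in the first case, with the right sign, a fraction at least $\gamma/16$ of the items $j$ give advantage at least $\gamma/4$. The second is the mean over $i$ of the advantage of the item functions $F_j=W_{ij}(\mu_i,\cdot)$, and the same argument applies. The $s$ draws miss all good indices with probability at most $(1-\gamma/16)^s\le1/(2T)$. Otherwise a guess has the required gain.

\emph{A probe with a signal.} From now on assume that Case 1 does not hold. If $\avg\Var_{ij}(B)\le3\eps$, the check $(B-\bar B_{ij})^2$ would show that the state is finished. Hence $\avg\Var_{ij}(B)>3\eps$, and a fraction at least $2\eps$ of the pairs have $\Var_{ij}(B)\ge\eps$. We claim that some probe satisfies
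\begin{equation}\label{eq:cov}
\avg\Cov_{ij}(B,G_{ij})\ge10\gamma .
\end{equation}
For the first probe, $\Cov_{ij}(B,G_{ij})=\Var_{\mu_i}(m_{\nu_j})$. If this exceeds $\eps^3/256$ on a fraction $\eps$ of the pairs, then~\eqref{eq:cov} holds, because $\eps^4/256\ge10\gamma$. Otherwise Lemma~\ref{lem:feat} applies to a fraction at least $\eps$ of the pairs. Then some $\theta$ has $\avg|\Cov_{ij}(B,\psi_{\theta,\mu_i}\varphi_{\theta,\nu_j})|\ge20\gamma$, and one of the two signs in~\eqref{eq:probe} gives~\eqref{eq:cov}.

The check of this probe has $\bar W_{ij}=\Cov_{ij}(B,G_{ij})$. Since Case 1 does not hold, $\avg B^*_{ij}(G^*_{ij}-\bar G_{ij})\ge9\gamma$. By the hypothesis on $Q$,
\begin{equation}\label{eq:signal}
\avg Q_{ij}(G^*_{ij}-\bar G_{ij})\ge8\gamma .
\end{equation}

\emph{Case 2: the first probe satisfies~\eqref{eq:signal}.} This says that the functions $F_i(x)=N^{-1}\sum_jQ_{ij}m_{\nu_j}(x)\in[0,2]$ have advantage at least $8\gamma$. The variable $\omega_0^{-1}\sum_jA_{ij}m_{\nu_j}(x)$ has mean $F_i(x)$ and variance at most $2/\omega_0\le\gamma^2$. Truncation at $2$ does not increase its distance to $F_i(x)$.

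The vote therefore has expected advantage at least $6\gamma$. The advantage is an average of $N$ independent bounded terms. So it exceeds $\gamma/4$, except with probability $e^{-c\gamma^2N}\le N^{-2}$.

\emph{Case 3: a probe~\eqref{eq:probe} satisfies~\eqref{eq:signal}.} Give $\R^N$ the inner product $\langle y,y'\rangle=\avg y_iy'_i$. Let $\psi^*_i=\psi_{\theta,\mu_i}(x_i)$ and $\bar\psi_i=\E_{\mu_i}\psi_{\theta,\mu_i}$, and define $\varphi^*_j,\bar\varphi_j$ likewise. Let $E$ be the matrix $(M_{ij}Q_{ij}/N)$. Then~\eqref{eq:signal} reads
\[
\sigma\,\langle\psi^*-\bar\psi,\ E\varphi^*\rangle+\sigma\,\langle\bar\psi,\ E(\varphi^*-\bar\varphi)\rangle\ \ge\ 8\gamma .
\]
One of the two terms is at least $4\gamma$. We treat the first; the second is handled in the same way, by updating the items. Put $y=\psi^*-\bar\psi$, so that $|y_i|\le2$.

View $(M_{ij}A_{ij})$ as a bipartite graph on $n=2N$ vertices, and take $D=4\omega_0$. Expected degrees are at most $D/2$, so a given degree exceeds $D$ with probability at most $e^{-D/6}\le1/D$. The degrees on one side are independent. Hence at most $10n/D$ vertices are trimmed, except with probability $2e^{-N/D}$. By the first cited result, with probability at least $1-N^{-2}$,
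\[
\|\tilde A-E\|\le C/\sqrt{\omega_0}\le\gamma/4 .
\]
Since $\|E\|_F\le2$, it follows that $\|\tilde A\|\le3$ and $\sigma_{L+1}(\tilde A)\le2/\sqrt L+\gamma/4\le\gamma/2$.

Except with probability $100^{-s}\le1/(2T)$, one run of simultaneous iteration has $\|(I-\Pi)\tilde A\|\le\gamma$. For that run,
\[
3\|\Pi y\|\ \ge\ |\langle\Pi y,\tilde A\varphi^*\rangle|\ \ge\ 4\gamma-2\cdot\frac\gamma4-2\gamma=\frac{3\gamma}2 .
\]
So some $\xi$ in the net has $\langle\xi,y\rangle\ge\|\Pi y\|/2\ge\gamma/4$.

The corresponding update has $\Delta_i=[\lambda\xi_i]_{1/4}\,y_i$. Since $|[t]_{1/4}-t|\le t^2$, we have $\avg\Delta_i\ge\lambda\gamma/4-2\lambda^2$. Also $\avg\Delta_i^2\le4\lambda^2$. The gain is at least $\lambda\gamma/4-6\lambda^2\ge\gamma^2/1024$. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}
Put $q=\omega/(2N)$ and $D=\sqrt N/(2K)$. For a set $\Gamma$ of user--item pairs, let
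\[
\chi_\Gamma=\prod_{(i,j)\in\Gamma}\frac{S_{ij}-q}{\sqrt{q(1-q)}} .
\]
These functions form an orthonormal basis under $\E_0$. By the Cauchy--Schwarz inequality, it suffices to bound
\begin{equation}\label{eq:ld}
\sum_{|\Gamma|\le D}(\E_1\chi_\Gamma)^2\ \le\ \sum_{|\Gamma|\le D}\Big(\frac\omega N\Big)^{|\Gamma|}\Big(\E\prod_{(i,j)\in\Gamma}Y_{ij}\Big)^2 ,
\end{equation}
where we used $q/(1-q)\le\omega/N$.

Averaging over the $s_i$ and $t_j$ removes every graph $\Gamma$ with a vertex of odd degree. For the remaining graphs, each of the $2k$ coordinates contributes a factor $2^{-\operatorname{rk}\Gamma}$, where $\operatorname{rk}\Gamma$ is the rank over $\mathbb F_2$ of the biadjacency matrix. The expectation in~\eqref{eq:ld} is thus $K^{-\operatorname{rk}\Gamma}$.

Such a graph splits into $n$ edge-disjoint cycles, of lengths $2l_1,\dots,2l_n$ with every $l_a\ge2$. Let $e$ be its number of edges. It arises from $n$ vertex-disjoint cycles by identifying two vertices on the same side, some number $t$ of times. The disjoint cycles have rank $e/2-n$, and each identification lowers the rank by at most one. So $\operatorname{rk}\Gamma\ge e/2-n-t$.

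For given lengths and given $t$, there are at most $D^{2t}N^{e-t}$ ways to label the vertices. Each graph is counted at least $n!$ times, once for each order of its cycles. Hence~\eqref{eq:ld} is at most
\[
\sum_{n\ge0}\frac1{n!}\Big(K^2\sum_{l\ge2}(\omega/K)^{2l}\Big)^n\ \sum_{t\ge0}\Big(\frac{D^2K^2}N\Big)^t\ \le\ 2e^{K^2}.
\]
\hfill$\Box$

\end{document}
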